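# Monotone Loading of Recursive Neural Networks: A Sharp Bound on the Number of Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gori and Sperduti stated that the error of a recursive neural network has no suboptimal local minima once the number of hidden units reaches an index $\rho$ of the training set, the reduction pointer. They assume categorical labels, the existence of a solution with zero error, and the success of an elimination procedure.

We introduce an index $\kappa$, computable in polynomial time, that needs none of these assumptions. In a tanh network with at least $\kappa$ hidden units, almost every weight vector is joined to a zero of the error by a path along which the margin of every example increases. In particular there are no bad valleys. For $L$ distinct graphs we have $\kappa\le L-1$, whatever their size, depth and labels, and $\kappa\le\rho+1$ whenever the earlier assumptions hold. Neither bound can be lowered in general. We also give four trees for which suboptimal local minima persist at arbitrarily large width. The earlier theorem is therefore false as stated, and its conclusion has to be replaced by one about paths or valleys.

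*Key words:* Recursive Neural Networks, Loading Problem, Bad Valleys, Ax–Schanuel Theorem.

## 1 Introduction

A learning algorithm that lowers the error by small steps can succeed only if no barrier separates its starting point from a solution. It is natural to ask how many hidden units remove all such barriers, and whether that number can be read from the training set.

For feedforward networks, about one unit per example is enough. Networks that process graphs are harder to analyze, because the same weights act at every node. A change meant to correct the state of a supersource also alters the states of all the subgraphs from which that state is computed.

Gori and Sperduti (2005) proposed an answer in terms of the reduction pointer $\rho$, which counts distinct subgraphs after certain eliminations. Their condition applies to only some training sets, and $\rho$ can be arbitrarily large for just two examples. Moreover, their proof applies a property that holds with probability one at critical points, where it can fail.

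This paper gives a condition that applies to every consistent training set. It is never worse than theirs by more than one unit, and it can be better by an arbitrary amount. It also determines the worst case: *the least width from which tanh recursive networks have no bad valleys on any consistent set of $L\ge2$ graphs is exactly $L-1$.*

### 1.1 Outline of the main result

The main result, Theorem 5.1, is reached in five steps.

i) We look for paths along which all margins increase together. Such paths lower the error of each example separately.

ii) We show that on any analytic hypersurface of the weight space, all hidden units but one satisfy only the algebraic relations that uncoupled units would satisfy. With one spare unit, the weights at which the states lose rank then have codimension at least two, so paths can avoid them.

iii) We give four operations that simplify a loading problem. One of them turns a whole pointer into label information, and this is where step ii) is used.

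iv) We prove that paths for the simplified problem lift to the original one. A greedy algorithm applies the operations and returns $\kappa$.

v) We show that the algorithm makes progress whenever the procedure of Gori and Sperduti does, given one extra unit.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 contains steps i) and ii), and Section 5 contains the others. Section 6 proves that the result is sharp, and Section 7 concludes.

## 2 Earlier studies on local minima and valleys

Sontag and Sussmann (1989) introduced the threshold-LMS error and proved that it has no spurious minima for perceptrons on separable data. Gori and Tesi (1992) treated separable data in networks with hidden units. Frasconi et al. (1997, 2000) carried these questions over to graphs, and Gori and Sperduti (2005) extended their results. The ideas of merging equal subgraphs and eliminating pointers one at a time come from this line of work.

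Poston et al. (1991) and Yu and Chen (1995) argued from the generic rank of the hidden layer that roughly one unit per example removes local minima. Ding et al. (2019) disproved this for feedforward networks; see also Petzka and Sminchisescu (2021). What survives is the absence of bad valleys or basins. This was proved, with about one unit per example, by Venturi et al. (2019), Nguyen et al. (2019), Nguyen (2019) and Li et al. (2022). The last paper isolates the property that a decreasing path starts arbitrarily close to every point.

Those theorems do not allow weights to be shared across depth. For recurrent ReLU networks, Allen-Zhu et al. (2019) prove convergence of gradient descent from a random initialization, at a width polynomial in the number and the length of the sequences. Our bound $L-1$ does not depend on length.

Lemma 4.4 below adapts the classical generic-rank argument, and lifting a path by a pseudoinverse is a device used by Nguyen (2019). Step ii) rests on a theorem of Ax (1971). Marcotte and Bruna (2026) have applied that theorem along analytic hypersurfaces in a study of interpolation by attention networks, and inequality (4) below is obtained in the same way as in their work.

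## 3 Recursive networks and the reduction pointer

An input is a finite directed acyclic graph with a supersource, from which all nodes can be reached. Each node $v$ has a label $u_v\in\mathbb R^m$ and children $ch_1[v],\dots,ch_o[v]$, any of which may be missing. A network of width $n$ computes

$$x_v=\sigma\Big(\sum_{k=1}^oA_kx_{ch_k[v]}+B\begin{bmatrix}u_v\\1\end{bmatrix}\Big)\in\mathbb R^n,\qquad \sigma=\tanh, \tag{1}$$

where a missing child has state $0$. A graph with supersource $s_l$ has *score* $f_l=c^Tx_{s_l}+c_0$ and output $\sigma(f_l)$. We write $C=(c,c_0)$.

Each training graph has a sign $\varepsilon_l=\pm1$, and its *margin* is $\varepsilon_lf_l$. Given targets $-1<d^-<d^+<1$, the threshold-LMS error is

$$E=\sum_l\ell_{\varepsilon_l}(f_l),\qquad \ell_\pm(z)=\beta_\pm(\sigma(z)-d^\pm). \tag{2}$$

The functions $\beta_\pm$ are continuously differentiable. The function $\beta_+$ vanishes on $[0,\infty)$ and has negative derivative elsewhere, while $\beta_-$ vanishes on $(-\infty,0]$ and has positive derivative elsewhere. Put $z^\pm=\sigma^{-1}(d^\pm)$. Following Nguyen et al. (2019), a *bad valley* is a connected component of a set $\{E<\bar E\}$ on which $\inf E>0$.

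Two nodes are *equivalent* if they have the same label and, for every $k$, their $k$-th children are equivalent or both missing. Equivalent nodes always have the same state. A training set is *consistent* if equivalent supersources have the same sign, which is necessary for $E=0$. We let $L\ge2$ be the number of inequivalent supersources. Labels are *categorical* if the distinct label vectors are affinely independent, as with one-hot codes.

The procedure of Gori and Sperduti handles linear equations in unknowns $\delta_z$, one for each node $z$ of each training graph. It starts with one equation per label, stating that the $\delta_z$ with that label sum to zero. Pointer $k$ has one *row* for each class $t$ that occurs as a $k$-th child, namely the equation $\sum_{z:\,ch_k[z]\in t}\delta_z=0$.

The pointers' rows are added one pointer at a time. At every stage the equations are closed under linear combinations and two rules:

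- **(R1)** If $z$ is not a supersource and $\delta=0$ is known for all its parents, infer $\delta_z=0$.
- **(R2)** If a sum of $\delta$'s over supersources of one sign is zero, infer that each term is zero.

The cost of a pointer is the number of its rows not already implied when it is added. The *reduction pointer* $\rho$ is the minimum, over the $o!$ orders, of the largest cost. We call the training set *resolved* if $\delta_s=0$ is finally derived for every supersource.

Theorem 5.1 of Gori and Sperduti (2005) asserts that $E$ has no local minimum with $E>0$ if the labels are categorical, the set is resolved, $E$ has a zero, and $n\ge\rho$.

## 4 Loading systems and the independence of hidden units

The simplified problems of Section 5 need a slightly more general language.

**Definition 4.1** *A loading system consists of:*

- *a finite set $V$, with partial maps $ch_k:V\to V$, $k\in K$, whose edges form no cycle;*
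- *a linear space $W\subseteq\mathbb R^V$ containing the constants;*
- *a set $S\subseteq V$ with signs $\varepsilon_s$, and a set $D\subseteq\{+1,-1\}$.*

*For $\varphi\in\mathbb R^V$ let $(P_k\varphi)(v)=\varphi(ch_k[v])$, or $0$ if that child is missing. Put $N_k=P_k\mathbb R^V$. We require that $\Lambda=W+\sum_{k\in K}N_k$ separate the points of $V$.*

The hidden weights $\theta\in\Theta$ are vectors $w^1,\dots,w^n\in W$ and matrices $A_k=(a_{kij})$, $k\in K$. The full weight vector is $\omega=(\theta,C)$. Unit $i$ has net input $\xi^i$ and activity $x^i$ in $\mathbb R^V$, determined recursively by

$$\xi^i=w^i+\sum_{k\in K}\sum_{j=1}^na_{kij}P_kx^j,\qquad x^i=\sigma(\xi^i). \tag{3}$$

Note that $\xi^i\in\Lambda$. The state of node $v$ is $x_v=(x^1_v,\dots,x^n_v)^T$.

A consistent training set defines an *initial system*. Here $V$ is the set of classes of nodes, $K=\{1,\dots,o\}$, $S$ is the set of classes of supersources, $D=\emptyset$, and $W$ is the space of affine functions of the label. Distinct classes differ in their label or in a child, so $\Lambda$ separates them. The map $B\mapsto(w^i)$ is linear and onto, and it turns (1) into (3).

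**Definition 4.2** *Let $\omega(t)$, $0\le t\le1$, be a smooth path with all $c_i(0)\neq0$, and put $p=\operatorname{sign}c(0)$. Its margins are*

$$\varepsilon_s(c^Tx_s+c_0)\quad(s\in S),\qquad m_\varepsilon=c^Tp+\varepsilon c_0\quad(\varepsilon\in D).$$

*It is an ascent path if all margins have positive derivative on $[0,1]$ and are positive at $t=1$. The system is loadable at width $n$ if almost every $\omega$ starts an ascent path.*

The quantity $m_\varepsilon$ is the margin of a fictitious example of sign $\varepsilon$ whose state is the corner $\varepsilon p$ of the cube. It will stand for examples that have been driven into saturation.

**Lemma 4.1** *The vectors $\sigma(\lambda)$, $\lambda\in\Lambda$, span $\mathbb R^V$.*

**Proof:** Since $\Lambda$ separates points, some $\lambda\in\Lambda$ is injective on $V$. Also $\lambda+s\in\Lambda$ for every real $s$. The functions
$$\sigma(\lambda(v)+s)=1-\frac{2}{1+e^{2\lambda(v)}e^{2s}},\qquad v\in V,$$
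are rational in $e^{2s}$ and have distinct poles. Hence they are linearly independent. □

We use the following form of Theorem 3 of Ax (1971); see also Kirby (2010), Theorem 5.1.

**Ax's theorem.** *Let $y_1,\dots,y_N$ be real analytic functions on a connected open subset of a Euclidean space. Let $r$ be the dimension of their $\mathbb Q$-span modulo constants, and let $J$ be the generic rank of their Jacobian. Then $\mathbb R(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})$ has transcendence degree at least $r+J$ over $\mathbb R$.*

**Lemma 4.2** *Let $H\subseteq\Theta$ be a connected analytic submanifold of codimension $h\in\{0,1\}$, with $n>h$. There is a set $I$ of $n-h$ units such that every real polynomial in $(x^i)_{i\in I}$ that vanishes on $H$ also vanishes at $(\sigma(\lambda^i))_{i\in I}$, for all choices of $\lambda^i\in\Lambda$.*

**Proof:** Shrink $H$ to a connected coordinate patch, and regard all quantities as functions on it. Let $U\subseteq V$ be closed under taking children. Call $I$ *free on $U$* if the conclusion holds for polynomials in the $x^i_v$ with $i\in I$ and $v\in U$. We prove by induction on $|U|$ that some set of $n-h$ units is free on $U$. The empty case is trivial.

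*A criterion.* Let $\zeta_v\in\Lambda^*$ be evaluation at $v$. Choose $U_0\subseteq U$ so that $(\zeta_v)_{v\in U_0}$ is a basis of the $\mathbb Q$-span of $(\zeta_v)_{v\in U}$. Let $M$ be a common denominator of the coefficients that express the $\zeta_v$, $v\in U$, in this basis.

For $v\in U$ and $\lambda\in\Lambda$, the number $\sigma(\lambda(v))$ is then a fixed rational function of the numbers $e^{2\lambda(u)/M}$, $u\in U_0$. This applies in particular to $\lambda=\xi^i$. Hence $I$ is free on $U$ if the functions $e^{2\xi^i_v}$, $i\in I$, $v\in U_0$, are algebraically independent over $\mathbb R$.

*A lower bound.* Let $F=\mathbb R(x^i_v:i\le n,\ v\in U)$. This field is also generated by the functions $e^{2\xi^i_v}=(1+x^i_v)/(1-x^i_v)$. Let $\tau$ be its transcendence degree and let $\nu=\dim\Theta$.

Let $r$ be the dimension, over $\mathbb Q$ and modulo constants, of the span of the list $(2\xi^i_v)_{i\le n,\,v\in U_0}$. The field $F$ is algebraic over the field generated by the exponentials of any basis taken from this list. So $\tau\le r$, and if $\tau=r$ those exponentials are algebraically independent.

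Apply Ax's theorem to the list together with the $\nu$ coordinates of $\theta$. The Jacobian has rank $\nu-h$, and the $\mathbb Q$-dimension is $r+r'$ for some $r'\ge0$. By (3), each $\xi^i_v$ with $v\in U$ lies in $F(\theta)$. Thus all these functions and their exponentials become algebraic over $F(\theta)$ once the exponentials of $r'$ suitable coordinates are adjoined. It follows that

$$\operatorname{trdeg}_{\mathbb R}F(\theta)\ \ge\ r+\nu-h. \tag{4}$$

*Case 1: $r=n|U_0|$.* The left side of (4) is at most $\tau+\nu$, so $\tau\ge r-h$. A transcendence basis of $F$ chosen among the $r$ exponentials omits at most $h$ of them. The criterion therefore holds for some $n-h$ units.

*Case 2: $r<n|U_0|$.* There is a nontrivial rational relation $\sum_i\sum_{v\in U_0}q_{iv}\xi^i_v=\text{const}$. With $z_i=\sum_vq_{iv}\zeta_v$, equation (3) turns it into

$$\sum_i\Big(z_i(w^i)+\sum_{k,j}a_{kij}\,z_i(P_kx^j)\Big)=\text{const}. \tag{5}$$

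This is an affine equation for $\theta$ with coefficients in $F$. We claim that some incoming weight of unit $i$ has a nonzero coefficient exactly when $(q_{iv})_v\ne0$, that is, when $z_i\neq0$.

Remove from $U$ a node with no parent in $U$. The remaining set $U'$ contains all children of nodes of $U$. By induction some unit $j$ is free on $U'$. By Lemma 4.1 the functions $x^j_t$, $t\in U'$, are then linearly independent over $\mathbb R$.

A nonzero $z_i$ is nonzero on $W$ or on some $N_k$. In the first case a coordinate of $w^i$ has a nonzero coefficient. In the second, $z_i(P_kx^j)$ is a nontrivial real combination of the $x^j_t$, $t\in U'$, so $a_{kij}$ has a nonzero coefficient. This proves the claim.

Equation (5) therefore bounds the left side of (4) by $\tau+\nu-1$. Since $\tau\le r$, we get $h=1$ and $\tau=r$.

Fix $i_0$ with $z_{i_0}\neq0$. By the claim, a nontrivial relation not involving unit $i_0$ would give a second equation, with linear part independent of that of (5) over $F$. The bound would drop to $r+\nu-2$, contradicting (4). So the $2\xi^i_v$ with $i\neq i_0$, $v\in U_0$, are part of a basis. As $\tau=r$, their exponentials are algebraically independent, and the units other than $i_0$ are free on $U$. □

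**Lemma 4.3** *Let $\Pi:\mathbb R^V\to Y$ be linear and onto, with $\dim Y\le n-1$. The set $Z$ of those $\theta$ for which $\Pi x^1,\dots,\Pi x^n$ fail to span $Y$ is a countable union of submanifolds of codimension at least two.*

**Proof:** Put $q=\dim Y$. If $q=0$, then $Z$ is empty, so assume $q\ge1$. The set $Z$ is the zero set of a real analytic function. Any such set is a countable union of connected analytic submanifolds (Bierstone and Milman, 1988).

Suppose one of these has codimension at most one. Lemma 4.2 supplies at least $n-1\ge q$ units, and the determinant of the vectors $\Pi x^i$ for $q$ of them vanishes on this submanifold. Hence $\det(\Pi\sigma(\lambda^1),\dots,\Pi\sigma(\lambda^q))=0$ for all $\lambda^i\in\Lambda$. This contradicts Lemma 4.1. □

**Lemma 4.4** *If $|S|+|D|\le n+1$, the system is loadable at width $n$.*

**Proof:** Fix $p\in\{\pm1\}^n$. Consider the matrix with columns $(1,x_s)$, $s\in S$, and $(1,\varepsilon p)$, $\varepsilon\in D$. Its rows are the row of ones and the rows $(x^i|_S,\ p_i(\varepsilon)_{\varepsilon\in D})$.

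The vectors $(\sigma(\lambda)|_S,(\varepsilon)_{\varepsilon\in D})$, $\lambda\in\Lambda$, together with the row of ones, span $\mathbb R^S\times\mathbb R^D$. Indeed, subtracting the vector with $\lambda=0$ gives $\mathbb R^S\times0$ by Lemma 4.1, and $(\varepsilon)_{\varepsilon\in D}$ and $(1)_{\varepsilon\in D}$ span $\mathbb R^D$.

Hence $n$ such vectors, given by $\lambda^1,\dots,\lambda^n$, complete the row of ones to a spanning set. Since $\sigma$ is odd, the matrix has independent columns when $\sigma(p_i\lambda^i)$ is substituted for $x^i$. By Lemma 4.2 with $H=\Theta$, a maximal minor is a nonzero analytic function of $\theta$.

So for almost every $\theta$ and every $p$ there is a $C^*$ for which all margins equal $1$. For large $R$, the path $(\theta,C+tRC^*)$ is an ascent path. □

## 5 Reducing the training set

We write $1_u$ for the indicator of a node $u$. When nodes are deleted, $W$ is restricted to those that remain.

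**Definition 5.1** *The operations allowed at width $n$ are the following.*

- **Prune.** *Delete a node that has no parent and is not in $S$.*
- **Cut.** *If $1_u\in W$ and $u$ has a child, delete the edges leaving $u$.*
- **Peel.** *Suppose $0\ne g\in W$ is supported on parentless nodes of $S$, and $\varepsilon_sg(s)>0$ on its support. Delete these nodes from $V$ and $S$, and add their signs to $D$.*
- **Open.** *If $k\in K$ and $\dim\big((W+N_k)/W\big)\le n-1$, replace $W$ by $W+N_k$, and delete $k$ and its edges.*

Cut and Open leave $\Lambda$ unchanged, while Prune and Peel restrict it. Each operation therefore produces a loading system.

**Lemma 5.1** *If an operation allowed at width $n$ produces a system loadable at width $n$, then the original system is loadable at width $n$.*

**Proof:** *Prune.* Restriction of the $w^i$ is a linear surjection of weight spaces that preserves the margins. Under a linear surjection, null sets pull back to null sets, and smooth paths lift from any starting point.

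*Cut.* Add $(\sum_kA_kx_{ch_k[u]})_i\,1_u$ to $w^i$. This gives weights for the new system with the same states. The added term depends only on the states of proper descendants of $u$, which are affected neither by $w^i(u)$ nor by the deleted edges. So the map is an analytic diffeomorphism, whose inverse subtracts the same term.

*Peel.* For almost every $\omega$, its restriction starts an ascent path of the smaller system. Lift this path linearly to one starting at $\omega$, and add $Rt\,p_ig$ to $w^i(t)$, where $R>0$. Only the states of the peeled nodes are affected, since they have no parents. It remains to check their margins.

Let $s$ be a peeled node of sign $\varepsilon$, with margin $m$. Put $\gamma=|g(s)|$, $\tilde c_i=p_ic_i$ and
$$y_i=\varepsilon p_ix^i_s=\sigma(\phi_i(t)+R\gamma t),$$
where $\phi_i$ is smooth and independent of $R$. Then $m=m_\varepsilon-\sum_i\tilde c_i(1-y_i)$, and so

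$$m'=m_\varepsilon'+\sum_i(1-y_i)\Big[\tilde c_i(1+y_i)(\phi_i'+R\gamma)-\tilde c_i'\Big]. \tag{6}$$

Here $m_\varepsilon$ is a margin of the smaller system, so $m_\varepsilon'>0$ and $m_\varepsilon(1)>0$.

Choose $t_0\in(0,1)$ such that all $\tilde c_i$ are positive on $[0,t_0]$. Since $1+y_i\ge1+\sigma(\phi_i)$, the brackets in (6) are positive on $[0,t_0]$ for large $R$. On $[t_0,1]$ we have $1-y_i=O(e^{-2R\gamma t_0})$, so $m\to m_\varepsilon$ and $m'\to m_\varepsilon'$ uniformly as $R\to\infty$. For large $R$ the path is therefore an ascent path.

*Open.* Put $W'=W+N_k$. Define an analytic map $\Phi$ from old weights to new ones by
$$w'^{\,i}=w^i+\sum_ja_{kij}P_kx^j,$$
dropping $A_k$ and keeping the other weights. It preserves all states and margins.

Given new weights $\omega'$ with activities $x^j$, consider the linear map
$$T:W\times\mathbb R^n\to W',\qquad T(w,a)=w+\sum_ja_jP_kx^j.$$
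Apply Lemma 4.3 to the new system, with $Y=W'/W$ and $\Pi\varphi=P_k\varphi+W$. It shows that $T$ is onto unless $\omega'$ lies in a closed set $Z$ that is a countable union of submanifolds of codimension at least two.

For any fixed $\pi^1,\dots,\pi^n\in W\times\mathbb R^n$, and with $T^+$ the pseudoinverse, the formula

$$(w^i,a_{ki\cdot})=\pi^i+T^+(w'^{\,i}-T\pi^i) \tag{7}$$

defines old weights $\Psi(\omega')$, smoothly in $\omega'\notin Z$. The $x^j$ satisfy the old recursion for these weights, so $\Phi\circ\Psi$ is the identity. Hence $\Phi$ is a submersion somewhere, and by analyticity almost everywhere. Null sets therefore pull back to null sets. Thus, for almost every $\omega$, the point $\Phi(\omega)$ is outside $Z$ and starts an ascent path $\omega'(t)$.

For all small vectors $v$, the path $\omega'(t)+tv$ is still an ascent path. It meets $Z$ only if $v$ lies in the image of $(0,1]\times Z$ under $(t,z)\mapsto(z-\omega'(t))/t$. That image is null, by the codimension of $Z$. Choose a small $v$ outside it, and apply $\Psi$ with the $\pi^i$ taken from $\omega$. The result is an ascent path starting at $\omega$. □

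**Algorithm** (`width`)

```
Input:  the initial system of a consistent training set
n ← 1
while |S| + |D| > n + 1:
    if some operation is allowed at width n, apply one
    else n ← n + 1
return n
```

**Definition 5.2** *The loading index $\kappa$ is the value returned by* `width`.

Any fixed rule may be used to choose among the allowed operations. Everything below holds for every such rule.

**Lemma 5.2** *If the labels are categorical and the training set is resolved, then $\kappa\le\rho+1$. If in addition the label of a node determines which of its children are present, then $\kappa\le\max\{\rho,1\}$.*

**Proof:** Suppose the counter is raised from a value $n\ge\rho+1$. At that moment no operation is allowed, and $S\neq\emptyset$ because $|D|\le2$.

Let $V_1=\{v\in V:1_v\notin W\}$. As Cut is not allowed, every node with a child lies in $V_1$. As Prune and Peel are not allowed, every parentless node lies in $S\cap V_1$. There is at least one parentless node.

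We choose, from the top down, a node $\iota(v)$ of the training graphs in each class $v\in V_1$. If $v$ is parentless, take a supersource in that class. Otherwise choose a remaining edge $v=ch_k[u]$, and put $\iota(v)=ch_k[\iota(u)]$.

To an equation $\sum_za_z\delta_z=0$ associate the vector equal to $a_{\iota(v)}$ at $v\in V_1$ and to $0$ on $V\setminus V_1$. Call the equation *absorbed* if this vector lies in $W$. Absorbed equations form a linear space. They include the label equations, because $W$ contains every function of the label and every $1_v$ with $v\notin V_1$. Also, $\delta_z=0$ is absorbed exactly when $z\notin\iota(V_1)$.

Absorbed equations are closed under (R1), since each member of $\iota(V_1)$ is a supersource or has a parent in $\iota(V_1)$. They are also closed under (R2). Indeed, an absorbed sum over supersources of one sign gives the indicator of a set of parentless nodes of $S$ of one sign. As Peel is not allowed, this set is empty, so no term of the sum belongs to $\iota(V_1)$.

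Let $N_k^0$ be the space $N_k$ of the initial system, restricted to $V$. The vectors associated with the rows of pointer $k$ span $N_k^0$ modulo $W$. The operations maintain the following invariant: $N_k^0\subseteq W$ if $k$ has been opened, and $W+N_k^0=W+N_k$ otherwise.

Now add the pointers in an order that attains $\rho$. If all current equations are absorbed, then all but at most $\rho$ rows of the next pointer $k$ are absorbed. Thus

$$\dim\big((W+N_k^0)/W\big)\le\rho\le n-1. \tag{8}$$

Since Open is not allowed, $k$ has already been opened, and all its rows are absorbed. By induction every derivable equation is absorbed. But if $v$ is parentless, $\iota(v)$ is a supersource and $\delta_{\iota(v)}=0$ is not absorbed. So the set is not resolved, a contradiction.

Under the additional hypothesis, the sum of all rows of a pointer is a sum of label equations and is absorbed. The dimension in (8) is then at most $\max\{\rho-1,0\}$. The same argument applies to every $n\ge\max\{\rho,1\}$. □

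**Theorem 5.1** *Consider any consistent training set, with arbitrary real labels, and the network (1) with $n\ge\kappa$ hidden units.*

(a) *Almost every weight vector starts a piecewise smooth path along which all margins strictly increase and which ends at a zero of $E$. Each term of $E$ is non-increasing along this path.*

(b) *Every connected component of every set $\{E<\bar E\}$ contains a zero of $E$. In particular there are no bad valleys.*

(c) *We always have $\kappa\le L-1$. For resolved sets with categorical labels, $\kappa\le\min\{L-1,\rho+1\}$.*

(d) *For rational labels, $\kappa$ can be computed in polynomial time.*

**Proof:** Every operation performed by the algorithm is allowed at width $n$. The final system is loadable by Lemma 4.4, so the initial system is loadable by Lemma 5.1. Its ascent paths lift through the linear surjection $B\mapsto(w^i)$. At the end of such a path, multiply $C$ by a growing factor until all margins exceed $\max\{|z^-|,|z^+|\}$. This proves (a).

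A component as in (b) is open, so it contains a starting point from (a). The corresponding path stays in that component, which proves (b).

The quantity $|S|+|D|$ starts at $L$ and never increases, so the counter never passes $L-1$. Together with Lemma 5.2 this gives (c).

Each pass of the loop deletes a node, an edge or a pointer, or raises the counter. The space $W$ is always spanned by restrictions of the label coordinates and of polynomially many $0/1$ vectors. Cut and Open are tested by rank computations, and Peel by a linear program. This proves (d). □

### 5.1 Two examples of application

Take two chains with one common label and opposite signs, of lengths $T\ge2$ and $T+1$. The single pointer has $T$ rows, none implied by the label equation, so $\rho=T$. Theorem 5.1 gives $\kappa=1$.

Next let $r\ge3$ be odd, and build the same two chains with pointer $r+1$. For each $z\in\{\pm1\}^r$, form a graph whose supersource carries a second label. Its $k$-th child, $k\le r$, is the long or the short chain according to $z_k$. Give the graph the sign of $\sum_kz_k$. Then $L=2^r$.

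This set is not resolved. On the supersources, the label equations and the rows span only the affine functions of $z$. The nonzero $0/1$-valued affine functions are $1$ and $(1\pm z_k)/2$. Each has both signs in its support, so (R2) never applies.

Nevertheless $\kappa\le2$. Each of the first $r$ pointers adds at most one dimension to $W$, so all of them can be opened at width two. The function $\sum_kz_k$ then peels every remaining supersource.

## 6 Sharpness of the result

All examples in this section have categorical labels. The matrix $B$ then acts only through one free vector $b_\alpha\in\mathbb R^n$ per label $\alpha$. We use these vectors as weights, since local minima and bad valleys pull back under linear surjections.

We write $\langle t,t',\dots\rangle$ for the tree with root label $*$ and the listed subtrees. The symbol $\emptyset$ is a missing child, and a label by itself denotes a leaf.

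### 6.1 Local minima cannot be excluded

**Proposition 6.1** *Let $d^\pm=\pm d$, and let $\beta_\pm(z)=z^2/2$ where they are nonzero. There is a resolved set of four trees, with $\rho\le6$, for which $E$ has a local minimum of value $2d^2$ at every width. All $c_i$ are nonzero at this minimum.*

**Proof:** For $p,q\in\{\alpha,\gamma\}$ take the tree $\langle\langle p,q\rangle,\emptyset\rangle$, negative if $p=q$ and positive otherwise. Pointer 2 has two rows. Pointer 1 has six rows, and four of them read $\delta_s=0$ for the four supersources. So the set is resolved and $\rho\le6$.

The scores are $f_{pq}=F(b_*+A_1x_p+A_2x_q)$, where $F(\xi)=c_0+c^T\sigma(b_*+A_1\sigma(\xi))$. Let $\omega^*$ have
$$A_1=A_2=I,\qquad b_\alpha=b_\gamma=0,\qquad b_*=-\mathbf 1,\qquad c=\mathbf 1,$$
and choose $c_0$ so that the common score is $0$. Since $\sigma''>0$ on the negative axis, $\nabla^2F(-\mathbf 1)$ is a positive multiple of $I$ at $\omega^*$.

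With $\Delta=x_\alpha-x_\gamma$ and $\xi=b_*+(A_1+A_2)x_\gamma$,

$$f_{\alpha\alpha}+f_{\gamma\gamma}-f_{\alpha\gamma}-f_{\gamma\alpha}=\int_0^1\!\!\int_0^1\Delta^TA_1^T\,\nabla^2F(\xi+sA_1\Delta+tA_2\Delta)\,A_2\Delta\;ds\,dt .$$

Near $\omega^*$ the matrix of this quadratic form is close to a positive multiple of $I$, so the left side is nonnegative.

Since $\ell_\pm''(0)=1$, we have $\ell_\pm(z)\ge d^2/2\mp dz$ near $0$. Summing over the four trees gives $E\ge2d^2=E(\omega^*)$ near $\omega^*$. □

By Theorem 5.1, $E$ has a zero for $n\ge3$. So for every $n\ge6$ this example contradicts the theorem of Gori and Sperduti. It also shows that "almost every" cannot be replaced by "every" in Theorem 5.1(a).

### 6.2 The extra unit is needed

**Proposition 6.2** *There is a resolved set with $\rho=1$ for which, at width one, $E$ has both a zero and a bad valley.*

**Proof:** Take the positive trees $\langle\alpha,\emptyset\rangle$, $\langle\emptyset,\gamma\rangle$, $\alpha$ and the negative trees $\langle\emptyset,\emptyset\rangle$, $\gamma$. Each pointer has one row, which is not implied initially. These two rows, rule (R1) and the label equations resolve the set. So $\rho=1$.

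Whenever $x_\alpha x_\gamma\neq0$, we can choose $b_*,A_1,A_2$ so that the two positive trees with root $*$ have state $1/2$ and the negative one has state $-1/2$. Taking also $x_\alpha=-x_\gamma=1/2$ and $c$ large gives $E=0$.

Let $\mu=\min_z(\ell_+(z)+\ell_-(z))$, which is positive and attained in $[z^-,z^+]$. Consider the open set
$$O=\{c>0,\ x_\alpha<0<x_\gamma\}.$$
On its closure the score of $\alpha$ is at most that of $\gamma$, so these two leaves contribute at least $\mu$ to $E$. On its boundary, $\langle\emptyset,\emptyset\rangle$ has the same score as one of the two positive trees with root $*$. Hence $E\ge2\mu$ on the boundary.

Inside $O$, let $c_0$ be a point where $\mu$ is attained. Make the three trees with root $*$ error-free as above, and let $x_\alpha,x_\gamma\to0$. Then $E\to\mu$. So a component of $\{E<2\mu\}$ lies in $O$, and $E\ge\mu$ on it. □

### 6.3 The bound $L-1$ is exact

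The construction uses one large tree to detect any movement of the hidden weights away from a chosen point, and to turn that movement into an increase of the error.

**Theorem 6.1** *For every $n\ge1$ and every error of the form (2), there is a set of $L=n+2$ ternary trees with categorical labels for which, at width $n$, $E$ has both a zero and a bad valley.*

**Proof:** The labels are $*,\gamma_0,\dots,\gamma_n$, and $v_j$ denotes the state of the leaf $\gamma_j$. Norms are maximum norms. Put
$$\chi=1/\sqrt3,\qquad a=\sigma^{-1}(\chi)/\chi>1,\qquad g(y)=\sigma(ay).$$
Then $g(\chi)=\chi$ and $g(2\chi)=2\chi/(1+\chi^2)=3\chi/2$.

Define $\theta^*$ by $A_1=A_2=-A_3=aI$, $b_*=0$, $v_0=\frac\chi2\mathbf 1$, and $v_j=\frac\chi2e_j$ for $j\ge1$. At $\theta^*$ the state of $\langle t,t',t''\rangle$ is $g(x_t+x_{t'}-x_{t''})$, computed coordinatewise.

*Step 1: trees that isolate $\theta^*$.* Let $\gamma_j'=\langle\gamma_j,\gamma_j,\emptyset\rangle$ and $\gamma_j''=\langle\gamma_j',\gamma_j',\emptyset\rangle$. At $\theta^*$ their states are $2v_j$ and $3v_j$. Let $t_1,\dots,t_M$ be the list consisting of $\emptyset$, $\langle\emptyset,\emptyset,\emptyset\rangle$ and

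$$\langle\gamma_j,\emptyset,\gamma_j\rangle,\quad\langle\emptyset,\gamma_j,\gamma_j\rangle,\quad\langle\gamma_j,\gamma_j,\gamma_j'\rangle,\quad\langle\gamma_j,\gamma_j',\gamma_j''\rangle\qquad(0\le j\le n).$$

All have state $0$ at $\theta^*$. We claim that no other nearby $\theta$ has this property.

If $\theta$ has it, then $b_*=0$. As $v_1,\dots,v_n$ remain a basis, the first two families give $A_1=A_2=-A_3$. This matrix is invertible, so the last two families give $\sigma(2A_1v_j)=2v_j$ and $\sigma(4A_1v_j)=3v_j$. Each coordinate $y$ of $2v_j$ thus satisfies $2y/(1+y^2)=3y/2$, and so $y\in\{0,\pm\chi\}$. Near $\theta^*$ this determines all the $v_j$, and then $A_1$. Hence $\theta=\theta^*$.

*Step 2: amplification.* Put $t^{(0)}=t$ and $t^{(N+1)}=\langle t^{(N)},\emptyset,\emptyset\rangle$. The states of these trees form an orbit of the map $F_\theta(y)=\sigma(b_*+A_1y)$.

Fix $\eta>0$ with $g'(\eta)>1$, so that also $g(\eta)>\eta$. For $\theta$ near $\theta^*$, the map $F_\theta$ is $C^1$-close to $F_{\theta^*}$ on $[-1,1]^n$. It therefore expands distances on the cube $\|y\|\le\eta$ by a fixed factor greater than one, and it maps states outside this cube to states outside it.

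If also $\theta\neq\theta^*$, some $t_\mu$ has a state different from that of $\emptyset$. Their two orbits cannot both stay in the cube, and an orbit that leaves never returns. By compactness of the sphere, for every sufficiently small $\delta>0$ there is an $N$ such that

$$\max_\mu\big\|x_{t_\mu^{(N)}}\big\|>\eta\qquad\text{whenever }\|\theta-\theta^*\|=\delta. \tag{9}$$

*Step 3: the detector.* Let $Q(t)=\langle\langle t,\emptyset,\gamma_0\rangle,\emptyset,\langle t,\gamma_0,\emptyset\rangle\rangle$. We have
$$g(y-\chi/2)-g(y+\chi/2)=\frac{-2\sinh a\chi}{\cosh2ay+\cosh a\chi}.$$
So at $\theta^*$ each coordinate of $x_{Q(t)}$ is a strictly increasing function of the absolute value of the same coordinate of $x_t$.

Let $\Gamma(t_1,\dots,t_M)$ be obtained by combining $Q(t_1),\dots,Q(t_M)$ successively with $\langle\cdot,\cdot,\emptyset\rangle$. At $\theta^*$ this operation is strictly increasing in both arguments. Define

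$$T=\Big\langle\,\Gamma(t_1^{(N)},\dots,t_M^{(N)}),\ \langle\gamma_0',\emptyset,\gamma_0^{(J)}\rangle,\ \Gamma(\emptyset,\dots,\emptyset)\Big\rangle .$$

Then $x_T=G(\theta,y)$, where $y\in[-1,1]^{nM}$ collects the states of the $t_\mu^{(N)}$. The function $G$ is continuous and does not depend on $N$.

The iterates $g^J(\chi/2)$ increase to $\chi$. We can therefore fix $J$ so that $G(\theta^*,0)=\lambda\frac\chi2\mathbf 1$ with $0<\lambda<1/(n+1)$. Moreover, coordinatewise,

$$G(\theta^*,y)\ge G(\theta^*,0),\quad\text{strictly in some coordinate if }y\neq0. \tag{10}$$

*Step 4: the training set.* The positive examples are the leaves $*,\gamma_1,\dots,\gamma_n$, and the negative example is $T$. If all $A_k=I$ and all $b_\alpha=\mathbf 1$, the leaves have a common state and $T$ has a strictly larger one. So $E$ has a zero.

At $\theta^*$ we have $y=0$. The scores $f_0=c_0$ and $f_j=c_0+c_j\chi/2$ of the leaves serve as coordinates for $C$. The score of $T$ is $f_T=\sum_{j=0}^n\lambda_jf_j$, where $\lambda_j=\lambda$ for $j\ge1$ and $\lambda_0=1-n\lambda>\lambda$. The error is
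$$E_0(C)=\sum_{j=0}^n\ell_+(f_j)+\ell_-(f_T).$$

Any point can be moved into the compact set $\{f_j\le z^+\ \forall j,\ f_T\ge z^-\}$ without raising $E_0$. To do so, lower to $z^+$ the $f_j$ that exceed it, and then move towards $z^+\mathbf 1$ until $f_T\ge z^-$. So $E_0$ attains its minimum $E_*$, and $E_*>0$ because $z^-<z^+$.

At any minimizer, $-\ell_+'(f_j)=\lambda_j\ell_-'(f_T)$ for all $j$. These numbers are nonzero, since otherwise all of them would vanish and $E_0$ would be $0$. Hence $f_j<z^+$ and $f_T>z^-$, so the minimizers form a compact set.

The same equations give $f_j\neq f_0$ for $j\ge1$. If $f_j<f_0$, exchanging the two would lower $f_T$ and hence $E_0$. So all $c_j$, $j\ge1$, are positive at every minimizer. Choose a compact neighborhood $\mathcal K$ of the set of minimizers on which these $c_j$ remain positive and $f_T>z^-$.

*Step 5: the barrier.* Let $\hat E(\theta,y,C)$ be the error with $G(\theta,y)$ in place of $x_T$. By (10), $\hat E(\theta^*,y,C)\ge E_*$ for $C\in\mathcal K$, with strict inequality if $y\ne0$ or $C\in\partial\mathcal K$. By compactness there is an $h\in(0,E_*)$ such that, for $C\in\mathcal K$,
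$$\hat E(\theta^*,y,C)\ge E_*+3h\qquad\text{if }\|y\|\ge\eta\text{ or }C\in\partial\mathcal K.$$

Choose $\delta$ small enough for Step 2, and so small that $|\hat E(\theta,y,C)-\hat E(\theta^*,y,C)|<h$ for all $\|\theta-\theta^*\|\le\delta$, all $y$ and all $C\in\mathcal K$. This choice does not involve $N$. Now choose $N$ as in (9).

On the set $\{\|\theta-\theta^*\|\le\delta\}\times\mathcal K$ we have $E>E_*-h>0$. On its boundary $E>E_*+2h$, while $E=E_*$ at an interior point. The component of $\{E<E_*+h\}$ through that point is a bad valley. □

## 7 Conclusions

The loading index gives, for every consistent set of graphs, a width from which a tanh recursive network can be loaded monotonically from almost every starting point. It requires no assumption on the labels, the topology or the existence of a solution, and it replaces a search over all orders of the pointers by a polynomial algorithm. Theorems 5.1 and 6.1 show that the worst-case threshold for the absence of bad valleys is exactly $L-1$ units, however large the graphs are.

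The result has three limits. Lemma 4.2 uses the fact that tanh is a rational function of the exponential, so general sigmoids are not covered. The index $\kappa$ is sufficient for each training set, but we do not claim that it is the least sufficient width for each one. Finally, we prove that descending paths exist, not that gradient descent follows them.
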